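\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fd}{\mathfrak{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[A Two-Parameter Strong Invariance Principle]
{A Two-Parameter Strong Invariance Principle for Nested Wishart Extremes under a Fourth Moment}
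\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{m,n}$ be the $m\times n$ northwest corner of an infinite array of independent copies of a centered variable $\xi$ of variance one, either real or complex with $\E\xi^2=0$. We prove that if $\E\abs{\xi}^4<\infty$, then the array can be coupled with a single Gaussian array so that, almost surely, in every cone $K^{-1}\le m/n\le K$, all but finitely many corners have their $n^\delta$ largest singular values within $n^{-1/6-\delta}$ of the Gaussian ones. Here $\delta>0$ is an absolute constant, so the error is polynomially smaller than the Tracy--Widom fluctuation. The fourth moment is necessary, and under this assumption alone the cones cannot be widened. As an application we obtain, for the same arrays, the law of fractional logarithm along an arbitrary deterministic infinite set of corners in a cone. Its constants depend on the set only through a box-counting exponent at the correlation length $n^{2/3}$. The proof takes no spectral estimate for non-Gaussian matrices as input. It compares the whole field of corners in one replacement argument, with a test function that carries its own resolvent bounds.
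\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

The Tracy--Widom theorem plays the part of the central limit theorem for the largest singular value of a random matrix. For sums of independent variables there is a second and stronger form of universality, Strassen's invariance principle \cite{St64}. It places the whole sequence of sums close to a Gaussian one, under the optimal moment condition, and so reduces almost-sure questions to Gaussian computations. This paper proves a statement of that kind for the corners of one infinite array, with the numbers of rows and columns varying independently.

\subsection*{The array and the question}
Call a random variable $\xi$ \emph{standardized} if $\E\xi=0$, $\E\abs{\xi}^2=1$, and either $\xi$ is real ($\beta=1$) or $\xi$ is complex with $\E\xi^2=0$ ($\beta=2$). Let $X=(\xi_{ij})_{i,j\ge1}$ consist of independent copies of $\xi$. Let $W$ be an array of independent standardized Gaussian variables with the same $\beta$. We write $X_{m,n}$ for the corner formed by the first $m$ rows and $n$ columns, and $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros. Put
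\[
\chi_{m,n}(X)=\frac{s_1(X_{m,n})^2-(\sqrt m+\sqrt n)^2}{(\sqrt m+\sqrt n)(m^{-1/2}+n^{-1/2})^{1/3}},
\qquad
\mathcal C_K=\{(m,n):K^{-1}\le m/n\le K\}.
\]
As $(m,n)\to\infty$ in a cone $\mathcal C_K$, the law of $\chi_{m,n}(W)$ converges to the Tracy--Widom law \cite{Jo00,Jo01}.

For the complex Gaussian array, Yang \cite{Ya1} derived the joint law of the spectra along any monotone row--column path. He used it to bound joint probabilities of rare events, with almost-sure extremes in view. We ask whether the Gaussian array governs the almost-sure behavior of all other arrays, on all paths at once. That is, can $X$ and $W$ be coupled so that $\chi_{m,n}(X)-\chi_{m,n}(W)\to0$ throughout every cone, and for which $\xi$?

\subsection*{Fluctuation scale and effective dimension}
For $m,n\asymp N$, the largest singular value fluctuates on the scale $N^{-1/6}$. It decorrelates when either dimension changes by more than $N^{2/3}$ \cite{FN11,Ya1}. A monotone path therefore carries about $N^{1/3}$ essentially independent values at scale $N$, and a cone carries about $N^{2/3}$. Along a monotone path the Gaussian spectra form a Markov chain \cite[Proposition~2.2]{Ya1}. The corners in a cone are not nested, and that description is lost.

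The number $N^{2/3}$ is critical for a replacement argument. Changing one entry by a bounded amount moves each $\chi_{m,n}$ by about $N^{-5/6}$. It thus moves the vector of $N^{2/3}$ values by about $N^{-1/2}$ in Euclidean norm. The fourth powers of these displacements, summed over $N^2$ entries, are of order one. Our proof measures one of the four factors in the supremum norm, which gains $N^{-1/3}$.

\subsection*{Earlier work and method of proof}
At a single size, edge universality holds exactly when $u^4\Prob(\abs{\xi}>u)\to0$. This was proved by Lee and Yin \cite{LY14} for Wigner matrices and by Ding and Yang \cite{DY18} for real covariance matrices. Sodin \cite{So15} proved convergence in distribution of a two-parameter edge field, for corners of time-dependent Wigner matrices, on boundedly many correlation cells.

The almost-sure theory began with the law of fractional logarithm for the GUE minor process, found by Paquette and Zeitouni \cite{PZ17} and completed in \cite{BBBK2}. Bao, Cipolloni, Erd\H{o}s, Henheik and Kolupaiev \cite{BCEHK} extended it to Wigner minors with all moments finite, and Bao and Xu \cite{BX26} studied it for $\beta$-corners. The closest work is Yang's \cite{Ya2}, which treats a nested sequence of complex covariance matrices. It transfers Gaussian counts to general entries by a comparison of Laplace functionals, based on local laws. Here we compare all events of the two-parameter field at once, and we assume only four moments.

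Our proof has three parts. First, we encode the edge of each corner by arguments of its characteristic polynomial, the smoothed counting function of \cite{EYY12}. For the Gaussian array these coordinates vary little within a correlation cell. The reason is a martingale cancellation, similar to the one used for the top eigenvalue in \cite{BCEHK}.

Second, we follow Yurinskii's method \cite{Yu77}: smooth the indicator of an arbitrary set, apply Lindeberg replacement \cite{Ch06}, and invoke Strassen's coupling theorem \cite{St65}. The mixed supremum--Euclidean bound is known from sup-norm versions of that method for sums \cite{BCCF19}. We multiply the smoothed indicator by a cutoff that vanishes as soon as any resolvent bound fails for any corner. Cutoffs of this type go back to Tao and Vu \cite{TV11}, and self-consistent comparison along a Bernoulli interpolation to Knowles and Yin \cite{KY17}. Our cutoff tolerates entries of size $o(\sqrt N)$, which is what a fourth moment provides. Third moments are usually handled by expansions in unmatched indices, as in \cite{SX23,Ya2}. We use only that the test function is even in each row.

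Third, we treat all dyadic scales in the same comparison. An exhaustion argument then raises the success probability of the coupling to one.

\subsection*{Main results}

\begin{thm}[Strong invariance principle]\label{thm:main}
Let $\xi$ be standardized, and put $\delta=10^{-4}$.
\begin{enumerate}
\item[(a)] If $\E\abs{\xi}^4<\infty$, there is a coupling of $X$ and $W$ with the following property. Almost surely, for every $K$ and all but finitely many $(m,n)\in\mathcal C_K$,
\[
\max_{1\le k\le n^\delta}\abs{s_k(X_{m,n})-s_k(W_{m,n})}\le n^{-1/6-\delta}.
\]
\item[(b)] If $\E\abs{\xi}^4=\infty$, then under every coupling, almost surely,
\[
\limsup_{n\to\infty}n^{-1/2}\abs{s_1(X_{n,n})-s_1(W_{n,n})}=\infty .
\]
\item[(c)] For every sequence $\kappa_n\to\infty$ there is a standardized $\xi$ with $\E\abs{\xi}^4<\infty$ such that, under every coupling, almost surely $s_1(X_{m,n})-s_1(W_{m,n})\ge\sqrt m/2$ for infinitely many $(m,n)$ with $n/\kappa_n\le m\le n$.
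\end{enumerate}
\end{thm}

The content is in part~(a), where we have not optimized $\delta$. Part~(b) is the classical obstruction of \cite{BSY88}, and part~(c) is a variant of it. Part~(a) gives $\chi_{m,n}(X)-\chi_{m,n}(W)=O(n^{-\delta})$ in every cone. Any almost-sure law or limit theorem for the Gaussian field that survives such a perturbation therefore holds for $X$.

We apply this to the extremes of the field. Let $\mathcal S$ be an infinite subset of a cone. For $N$ a power of two, let $\mathcal S_N=\{(m,n)\in\mathcal S:N/2<m\vee n\le N\}$. Let $\cov_N(\mathcal S)$ be the least number of squares of side $N^{2/3}$ that cover $\mathcal S_N$, and define
\[
\fd=\fd(\mathcal S)=\limsup_{N=2^j\to\infty}\frac{\log(1\vee\cov_N(\mathcal S))}{\log N}\in\Bigl[0,\frac23\Bigr].
\]

\begin{thm}[Fractional logarithm along any set of corners]\label{thm:lfl}
Let $\xi$ be standardized with $\E\abs{\xi}^4<\infty$, and let $\mathcal S$ be a deterministic infinite subset of some cone $\mathcal C_K$. Almost surely, as $(m,n)\to\infty$ in $\mathcal S$,
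\[
\limsup\frac{\chi_{m,n}(X)}{(\log n)^{2/3}}=\Bigl(\frac{3\fd}{2\beta}\Bigr)^{2/3},
\qquad
\liminf\frac{\chi_{m,n}(X)}{(\log n)^{1/3}}=-\Bigl(\frac{24\fd}{\beta}\Bigr)^{1/3}.
\]
\end{thm}

A path $(M_n,n)$ with $M_n\asymp n$ nondecreasing has $\fd=1/3$. For $\beta=2$ this gives the constants $(1/4)^{2/3}$ and $-4^{1/3}$ of \cite{PZ17,BBBK2}. A full cone with $K>1$ has $\fd=2/3$. The Gaussian input is Proposition~\ref{prop:decouple}. It decouples any two distant corners, nested or not, for real and complex entries, and uses no determinantal structure.

Section~\ref{sec:gauss} introduces the edge coordinates and proves the Gaussian estimates. Section~\ref{sec:test} constructs the test function. Section~\ref{sec:coupling} carries out the replacement and proves Theorem~\ref{thm:main}, and Section~\ref{sec:lfl} proves Theorem~\ref{thm:lfl}. Two auxiliary lemmas are proved in Appendices~\ref{app:decode} and~\ref{app:exhaust}.

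\section{Edge coordinates and Gaussian row--column estimates}\label{sec:gauss}

\emph{Goal.} We describe the edge of each corner by smooth functions of the entries, and control them for $W$. \emph{Obstacle.} Singular values are not smooth where they collide, and across one correlation cell the edge moves much farther than it fluctuates. \emph{Mechanism.} We evaluate the characteristic polynomial just above the real axis, at points that move with the edge. \emph{Output.} The resulting coordinates determine the top singular values and, for $W$, are nearly constant on small cells.

\subsection{Coordinates}
Fix $0<\gamma\le10^{-3}$. For a large scale $N$ put
\[
h=N^{-\gamma},\qquad \eta=N^{-2/3}h,\qquad \rho=N^{-1/3+2\gamma},\qquad T=h\lceil N^{9\gamma/8}\rceil\sim N^{\gamma/8},
\]
\[
\mathcal T_N=h\mathbb Z\cap[-T,N^2],\qquad
\mathcal R_{N,K}=\{(m,n):N/K\le m,n\le N\}.
\]
For an array $X$ and $R=(m,n)\in\mathcal R_{N,K}$, let
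\[
H_R=N^{-1/2}\begin{pmatrix}0&X_R\\X_R^*&0\end{pmatrix},
\qquad E_R=N^{-1/2}(\sqrt m+\sqrt n).
\]
This matrix is indexed by row labels $i$, $i\le m$, and column labels $j'$, $j\le n$. Write its eigenvalues in decreasing order as $E_R+N^{-2/3}x_l$. Then $x_k=N^{1/6}(s_k(X_R)-\sqrt m-\sqrt n)$ for $k\le m\wedge n$. For real $t$ define
\[
z_{R,t}=E_R+N^{-2/3}(t+\ii h),\qquad
G^{R,t}=(H_R-z_{R,t})^{-1},\qquad
Y_{R,t}=\sum_l\arg(t+\ii h-x_l),
\]
with arguments in $(0,\pi)$. Thus $Y_{R,t}=\im\Tr\log(z_{R,t}-H_R)$, and
\begin{equation}\label{eq:poisson}
Y_{R,t}-Y_{R,t'}=\sum_l\int_t^{t'}\frac{h\dd u}{(u-x_l)^2+h^2}.
\end{equation}
For $G=G^{R,t}$ we shall often use the Ward identity
\begin{equation}\label{eq:ward}
\sum_v\abs{G_{av}}^2=\sum_v\abs{G_{va}}^2=\eta^{-1}\im G_{aa}.
\end{equation}

\begin{lem}[Decoding]\label{lem:decode}
Let $N$ be large. Let $(x_l)$ and $(x'_l)$ be finite decreasing lists bounded above by $N^{5/3}$, with associated sums of arguments $Y_t$ and $Y'_t$. Suppose that
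\begin{enumerate}
\item[(i)] $Y_t-Y_{t+h}\le2h^2$ and $Y'_t-Y'_{t+h}\le 2h^2$ whenever $t\ge T$ and $t,t+h\in\mathcal T_N$;
\item[(ii)] $\abs{Y_t-Y'_t}\le1$ for all $t\in\mathcal T_N\cap[-T,T]$.
\end{enumerate}
Then $\abs{x_k-x'_k}\le3h^{1/2}$ for every $k$ with $\abs{x_k}\le T/2$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:decode}.
\end{proof}

\subsection{Gaussian regularity}
An event holds \emph{with overwhelming probability} (w.o.p.) if, for each $D$, it fails with probability at most $N^{-D}$ for large $N$, uniformly in the other parameters. In this section $K$ is fixed, and constants may depend on it.

We recall the local Marchenko--Pastur law, which we need only for $W$. Put $\mu_R=(\sqrt m+\sqrt n)^2$ and $\mathcal G_R(w)=(w-W_R^*W_R)^{-1}$. Let $r_R(w)$ be the integral of $(w-x)^{-1}$ against the Marchenko--Pastur law associated with $W_R^*W_R$, whose upper edge is $\mu_R$. By its explicit formula, $r_R$ is positive and decreasing on $[\mu_R,\infty)$, and $r_R(\mu_R)=(n\mu_R)^{-1/2}$. Also $u\mapsto Nr_R(Nu)$ is uniformly $\frac12$-H\"older in the closed upper half-plane away from $0$. For each fixed $\zeta>0$, the following hold w.o.p. by \cite[Theorems~2.4, 2.5, 2.10 and Remarks~2.6, 2.7]{BEKYY}.
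\begin{enumerate}
\item[(L1)] For $u$ in a fixed compact subset of $\C\setminus\{0\}$ with $\im u\ge N^{-1+\zeta}$,
\[
\abs{N\mathcal G_R(Nu)_{ab}-\delta_{ab}Nr_R(Nu)}\le N^\zeta\Bigl(\sqrt{\frac{\abs{\im Nr_R(Nu)}}{N\im u}}+\frac1{N\im u}\Bigr).
\]
\item[(L2)] For real $w$ with $N^{1/3+\zeta}\le w-\mu_R\le N$, we have $\abs{\mathcal G_R(w)_{ab}-\delta_{ab}r_R(w)}\le N^{-4/3}$.
\item[(L3)] For $k\le(m\wedge n)/2$, we have $\abs{s_k(W_R)^2-\theta_k}\le N^{1/3+\zeta}k^{-1/3}$. Here $\theta_k$ is deterministic and $\mu_R-\theta_k\asymp N^{1/3}k^{2/3}$.
\end{enumerate}

\begin{prop}[Gaussian regularity]\label{prop:gauss}
Fix $K\ge6$. With overwhelming probability, the array $W$ satisfies the following for all $R,R'\in\mathcal R_{N,K}$, all $t\in\mathcal T_N$ and all labels $a,b$:
\begin{align}
&\abs{G^{R,t}_{ab}}\le K,\qquad \im G^{R,t}_{aa}\le\rho; \label{eq:g1}\\
&Y_{R,t}-Y_{R,t+h}\le h^2 &&\text{if } t\ge T; \label{eq:g2}\\
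&\abs{Y_{R,t}-Y_{R',t}}\le\tfrac1{10} &&\text{if } \abs t\le T,\ \norm{R-R'}_1\le N^{2/3-5\gamma}; \label{eq:g3}\\
&\abs{x_k}\le T/2 &&\text{if } k\le T. \label{eq:g4}
\end{align}
\end{prop}

\begin{proof}
There are polynomially many inequalities, so it suffices to prove each one w.o.p.

\noindent\textbf{Step 1. Locations.}
Rigidity (L3) gives \eqref{eq:g4}. Together with the monotonicity of the list, it also gives $x_l\le T/2-cl^{2/3}$ for all $l\le m+n$. Hence $\sum_l(T-x_l)^{-2}\le CT^{-1/2}\le1$, and \eqref{eq:g2} follows from \eqref{eq:poisson}.

\noindent\textbf{Step 2. Resolvent entries.}
Let $z=E+\ii\eta$ with $E\ge E_R-N^{-2/3}T$, and put $G=(H_R-z)^{-1}$. If $E\ge E_R+1$, then $\norm G\le2$ and $\im G_{aa}\le4\eta$. Suppose $E\le E_R+1$, and put $\Psi=N^{-1/3+3\gamma/2}$. The column block of $G$ is $-zN\mathcal G_R(Nz^2)$. By (L1) and H\"older continuity, for column labels $a,b$,
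\begin{equation}\label{eq:ll}
G_{ab}=\delta_{ab}\,\mathfrak m(E\vee E_R)+O(\Psi),
\qquad \mathfrak m(E)=-ENr_R(NE^2).
\end{equation}
The function $\mathfrak m$ is negative and increasing on $[E_R,\infty)$, and $\mathfrak m(E_R)=-\sqrt{N/n}\ge-\sqrt K$. The same holds for row labels, with $m$ in place of $n$. Since $\Psi=o(\rho)$, this proves \eqref{eq:g1} for the two diagonal blocks.

For a row label $i$, the vectors $(G_{ij'})_j$ and $(G_{j'i})_j$ have laws invariant under real orthogonal transformations. So w.o.p. each coordinate is at most $N^{-1/2+\gamma}$ times the norm. By \eqref{eq:ward} the norm is at most $(\rho/\eta)^{1/2}\le N^{1/5}$. These entries are therefore $o(1)$.

\noindent\textbf{Step 3. Adding one row.}
Let $R=(m,n)$, $R^+=(m+1,n)$ and $\abs t\le T$. Put $z=z_{R^+,t}$, so that
\[
z-z_{R,t}=\Delta=\frac1{2\sqrt{mN}}+O(N^{-2}).
\]
Let $G=(H_R-z)^{-1}$, let $G_c$ be its column block, and let $y$ be the new row. Set
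\[
g=N^{-1}\Tr G_c,\qquad Z=N^{-1}yG_cy^*-g.
\]
By Step~2 and \eqref{eq:ward}, w.o.p.
\[
z+g=\sqrt{m/N}+O(\Psi),\qquad N^{-2}\norm G_{\HS}^2\le \frac{C\Psi}{N\eta}=CN^{-\gamma/2}\Psi^2 .
\]
Given $W_R$, the variable $Z$ is a centered Gaussian quadratic form. Using also the deterministic bound $\norm G\le\eta^{-1}$, we get $\norm Z_p\le C_pN^{-\gamma/4}\Psi$ for every $p$. In particular $\abs Z\le\Psi$ w.o.p.

By the Schur complement formula, $\det(z-H_{R^+})/\det(z-H_R)=z+g+Z$. Hence
\begin{align*}
\im\Tr\log(z-H_{R^+})-\im\Tr\log(z-H_R)&=\arg(z+g+Z)\\
&=\sqrt{N/m}\,\im(g+Z)+O(\Psi^2).
\end{align*}
No multiple of $2\pi$ appears in the first line, since both sides are continuous in the upper half-plane and tend to $\pi/2$ at $\ii\infty$. Next, $\Tr G=2Ng+(n-m)/z$ and $\Delta=o(\eta)$. Taylor's formula gives
\begin{align*}
\im\Tr\log(z-H_R)-Y_{R,t}&=-\Delta\im\Tr G+O(\Delta^2\norm G_{\HS}^2)\\
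&=-\sqrt{N/m}\,\im g+O(\Psi^2).
\end{align*}
The terms in $g$ cancel when the two displays are added. Thus, w.o.p.,
\[
Y_{R^+,t}-Y_{R,t}=\sqrt{N/m}\,\im Z+O(\Psi^2).
\]
The addition of a column is symmetric.

\noindent\textbf{Step 4. Summing along a path.}
Along an increasing lattice path, the main terms in Step~3 are martingale differences. If the path has at most $L=N^{2/3-5\gamma}$ steps, Burkholder's inequality bounds their sum in $L^p$ by $C_p\sqrt L\,\Psi=C_pN^{-\gamma}$. The errors add up to $O(L\Psi^2)=O(N^{-2\gamma})$. Both $R$ and $R'$ are reached by such a path from their coordinatewise minimum, and \eqref{eq:g3} follows.
\end{proof}

\section{A test function with built-in resolvent bounds}\label{sec:test}

\emph{Goal.} We approximate the indicator of an arbitrary event for the field by a function with small derivatives. \emph{Obstacle.} Such derivative bounds need resolvent estimates, which so far are known only for $W$. \emph{Mechanism.} The inequalities of Proposition~\ref{prop:gauss} are made part of the function, through a soft maximum. \emph{Output.} Proposition~\ref{prop:deriv} is a deterministic bound, valid at every array.

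\subsection{Scales and constraints}
In this section and the next, $\gamma=10^{-3}$ and $N$ denotes a power of two. Until Theorem~\ref{thm:main}(a) is proved we assume $\E\abs\xi^4<\infty$.

Choose integers $K_N\ge 6$ increasing to infinity, with $K_{2N}\le K_N+1$, and put $\tau_N=\sqrt N/K_N^2$. Then $\tau_N$ is increasing. We let $K_N$ grow so slowly that
\begin{equation}\label{eq:trunc}
\sum_NN^2\bigl(\Prob(\abs\xi>\tau_N)+\Prob(\abs{W_{11}}>\tau_N)\bigr)<\infty .
\end{equation}
We also require, for large $N$, that $K_N\le\log N$ and that the conclusion of Proposition~\ref{prop:gauss} with $K=K_N$ fail with probability at most $1/N$. Every constant sequence meets these three requirements, so a diagonal choice is possible. Write $\mathcal R_N=\mathcal R_{N,K_N}$.

Fix powers of two $N_0\le N_1$. All sums over $N$ below run over the powers of two in $[N_0,N_1]$. All estimates hold for $N_0$ large, \emph{uniformly in $N_1$}. For an entry $e=(i,j)$ put $\abs e=i\vee j$. Put $\tau_e=\tau_N$, where $N$ is the least power of two with $N\ge\abs e\vee N_0$. Then $\tau_e\ge\abs e^{1/2-\gamma}$.

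Choose a net $\mathcal R_N^\circ\subset\mathcal R_N$ of at most $CN^{2/3+10\gamma}$ points. Choose for each $R\in\mathcal R_N$ a point $R^\circ$ of the net with $\norm{R-R^\circ}_1\le N^{2/3-5\gamma}$. Let
\[
\mathbf Y=\bigl(Y_{R,t}:\ N_0\le N\le N_1,\ R\in\mathcal R^\circ_N,\ t\in\mathcal T_N\cap[-T,T]\bigr).
\]
This vector has at most $N^{2/3+12\gamma}$ coordinates of scale $N$.

The \emph{constraints of scale $N$} are the following smooth functions $q_\alpha$, $\alpha\in\mathcal A_N$, of the array. Here $R\in\mathcal R_N$ and $t\in\mathcal T_N$.
\begin{align*}
&\text{(I)}\quad K_N^{-2}\abs{G^{R,t}_{ab}}^2;
&&\text{(III)}\quad h^{-2}(Y_{R,t}-Y_{R,t+h}),\quad t\ge T,\ t+h\in\mathcal T_N;\\
&\text{(II)}\quad \rho^{-1}\im G^{R,t}_{aa};
&&\text{(IV)}\quad \pm10\,(Y_{R,t}-Y_{R^\circ,t}),\quad \abs t\le T.
\end{align*}
There are at most $N^7$ of them. With probability at least $1-1/N$, they are all at most $1$ at $W$.

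We record how strongly a constraint depends on each of the $2N$ labels $v$. For types I and II, with $G=G^{R,t}$ and with $b=a$ in type II, put
\[
p_{\alpha,v}=\min\Bigl\{1,\ \rho^{-1}\sum_{c\in\{a,b\}}\bigl(\abs{G_{cv}}^2+\abs{G_{vc}}^2\bigr)\Bigr\}.
\]
This is read as $0$ if $v$ is not a label of $R$. For types III and IV put $p_{\alpha,v}=\rho h^{-2}$.

Call a list of entries $e_1,\dots,e_k$ \emph{admissible} if $1\le k\le6$, the entries lie in one row, and at most two of them are distinct. Let $V$ be the set of their row and column labels, so $\abs V\le3$. Put $p_{\alpha,V}=\sum_{v\in V}p_{\alpha,v}$. Let $\partial_r$ denote the derivative in the real or imaginary part of the entry $e_r$. Two arrays are \emph{neighbors} for the list if they agree outside it and differ by at most $2\tau_e$ at each of its entries $e$.

\begin{lem}[Derivatives and stability at one scale]\label{lem:onescale}
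Consider an admissible list with all $\abs{e_r}\le N$.
\begin{enumerate}
\item[(a)] Suppose that all constraints of scale $N$ and of types I and II are at most $3$. Then, for $R\in\mathcal R_N$, $t\in\mathcal T_N$ and $\alpha\in\mathcal A_N$,
\begin{gather*}
\abs{\partial_1\cdots\partial_kY_{R,t}}\le(\log N)^CN^{-k/2}\rho,\qquad
\abs{\partial_1\cdots\partial_kq_\alpha}\le(\log N)^CN^{-k/2}p_{\alpha,V},\\
\sum_vp_{\alpha,v}\le2N^{2/3+4\gamma}.
\end{gather*}
\item[(b)] Suppose that $q_\alpha(X')\le2$ for all $\alpha\in\mathcal A_N$, and that $X$ is a neighbor of $X'$. Then, for all $\alpha\in\mathcal A_N$,
\[
\abs{q_\alpha(X)-q_\alpha(X')}\le C/K_N,\qquad p_{\alpha,V}(X')\le Cp_{\alpha,V}(X).
\]
\end{enumerate}
The constant $C$ is absolute.
\end{lem}

\begin{proof}
Write $K=K_N$ and $G=G^{R,t}$.

(a) The matrix $D_r=\partial_rH_R$ is either zero or has two nonzero entries, of modulus $N^{-1/2}$, in $V\times V$. We have $\partial_rG=-GD_rG$ and $\partial_r\Tr\log(z-H_R)=\Tr GD_r$. All entries of $G$ are at most $2K$ in modulus. The matrix $(G-G^*)/2\ii$ is positive semidefinite, so all its entries are at most $3\rho$ in modulus.

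A $k$th derivative of $2\ii Y_{R,t}$ is a signed sum of $(k-1)!$ terms
\[
\Tr(GD_{r_1}\cdots GD_{r_k})-\Tr(G^*D_{r_1}\cdots G^*D_{r_k}).
\]
Replacing $G$ by $G^*$ one factor at a time produces a factor $G-G^*$ in every term. This gives the bound $CK^{k-1}N^{-k/2}\rho$ for $Y_{R,t}$, and hence the bounds for types III and IV. The same telescoping bounds a $k$th derivative of $\im G_{aa}$ by $CK^kN^{-k/2}\rho$.

Each term in a $k$th derivative of $G_{ab}$ begins with some $G_{av}$ and ends with some $G_{v'b}$, where $v,v'\in V$. The derivative is therefore at most $CK^{k-1}N^{-k/2}u$, where
\[
u=\sum_{v\in V}\sum_{c\in\{a,b\}}\bigl(\abs{G_{cv}}^2+\abs{G_{vc}}^2\bigr)\le CK^2 .
\]
For type I this gives the bound $CK^CN^{-k/2}\min\{1,u\}$. For type II, the two estimates together give $CK^CN^{-k/2}\min\{1,u/\rho\}$. Both minima are at most $p_{\alpha,V}$.

Finally, \eqref{eq:ward} gives $\sum_vp_{\alpha,v}\le12/\eta$ for types I and II. For types III and IV the sum is $2N\rho h^{-2}=2N^{2/3+4\gamma}$.

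(b) Let $G$ and $G'$ be the resolvents at $X$ and $X'$, and discard from $V$ any label not in $R$. The matrix $D=H_R(X)-H_R(X')$ is supported in $V\times V$, and $\norm D\le4K^{-2}$. Hence $\norm{G'_{VV}D}\le C/K\le1/2$. The identity $G=G'-G'DG$ then shows that $G_{vb}=O(K)$ for $v\in V$ and all $b$. It also shows that
\[
G\mathbf e_b=G'(\mathbf e_b-\mathbf r_b),\qquad \mathbf r_b=DG\mathbf e_b,
\]
where $\mathbf r_b$ is supported in $V$ and has norm $O(1/K)$. Consequently $G_{ab}=G'_{ab}+O(1)$. By \eqref{eq:ward},
\[
(\im G_{bb})^{1/2}=\eta^{1/2}\norm{G\mathbf e_b}=(\im G'_{bb})^{1/2}+O(\rho^{1/2}/K).
\]
So the constraints of types I and II change by $O(1/K)$. This applies to every array on the segment from $X'$ to $X$, so part~(a) holds along that segment. The constraints of types III and IV therefore change by at most $(\log N)^C\rho h^{-2}=o(1/K)$.

Lastly, $G'=G+GDG'=G+G'DG$ gives
\[
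\sum_{v\in V}\bigl(\abs{G'_{cv}}^2+\abs{G'_{vc}}^2\bigr)\le C\sum_{v\in V}\bigl(\abs{G_{cv}}^2+\abs{G_{vc}}^2\bigr)
\]
for every $c$. This implies the bound on $p_{\alpha,V}(X')$.
\end{proof}

\subsection{Smoothing in the supremum norm}
Let $\mathbf g$ be a vector indexed like $\mathbf Y$, with independent centered real Gaussian coordinates. Those of scale $N$ have standard deviation $N^{-\gamma}$. Then
\[
\varepsilon_0:=\Prob(\norm{\mathbf g}_\infty>\tfrac1{10})\le2\sum_NN\exp(-N^{2\gamma}/200),
\]
which tends to $0$ as $N_0\to\infty$. Let $\norm y_*$ be the Euclidean norm of $y$ after each coordinate has been divided by the corresponding standard deviation.

\begin{lem}[Smoothed indicators]\label{lem:smooth}
For every nonempty closed set $A$ there is a smooth function $\Phi$, with values in $[0,1]$, such that $\Phi\ge1-\varepsilon_0$ on $A$ and $\Phi(y)\le\varepsilon_0$ when $\dist_\infty(y,A)>\frac3{10}$. Moreover, for $1\le r\le6$ and an absolute constant $C$,
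\[
\abs{D^r\Phi(y)[y_1,\dots,y_r]}\le C\norm{y_1}_\infty\norm{y_2}_*\cdots\norm{y_r}_* .
\]
\end{lem}

\begin{proof}
Let $\psi(y)=\min\{1,(2-10\dist_\infty(y,A))_+\}$ and $\Phi(y)=\E\psi(y+\mathbf g)$. The first two properties are immediate. Put the derivative in direction $y_1$ on $\psi$, where it is bounded by $10\norm{y_1}_\infty$ in the weak sense. Put the other derivatives on the Gaussian density. They multiply it by a Hermite polynomial whose $L^2$ norm is at most $\sqrt{(r-1)!}\,\norm{y_2}_*\cdots\norm{y_r}_*$.
\end{proof}

\subsection{The test function}
Define
\[
\pi_\alpha=N^{10(q_\alpha-2)}\quad(\alpha\in\mathcal A_N),\qquad
B_N=\sum_{\alpha\in\mathcal A_N}\pi_\alpha,\qquad B=\sum_NB_N .
\]
If all constraints are at most $1$, then $B\le\sum_NN^{-3}\le\frac12$. If $B\le1$, then all constraints are at most $2$. Fix a smooth $\varphi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. With $\Phi$ from Lemma~\ref{lem:smooth}, put
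\[
F=\Phi(\mathbf Y)\,\varphi(B).
\]
Changing the sign of one row conjugates each $H_R$ by a diagonal matrix of signs. Hence $F$ is an even function of each row.

For a label $v$ of scale $N$, define the weight
\[
\omega_v^N=\rho+N^{-\gamma}\,\ind_{\{B_N\le N^\gamma\}}\sum_{\alpha\in\mathcal A_N}\pi_\alpha\,p_{\alpha,v}.
\]
On $\{B_N\le N^\gamma\}$ all constraints of scale $N$ are at most $3$. By Lemma~\ref{lem:onescale}(a), every array satisfies $0\le\omega^N_v\le2$ and $\sum_v\omega^N_v\le4N^{2/3+4\gamma}$. Splitting the next sum at $i=N^{2/3+4\gamma}$, we obtain
\begin{equation}\label{eq:weights}
\sum_{i\le N}i^{-1/2}\bigl(\omega^N_i+\omega^N_{i'}\bigr)\le CN^{1/3+2\gamma}.
\end{equation}

\begin{prop}[Deterministic derivative bound]\label{prop:deriv}
Let $e_1,\dots,e_k$ be admissible, with $\abs{e_1}=\max_r\abs{e_r}$, and let $X,X'$ be neighbors. Then
\[
\abs{\partial_1\cdots\partial_kF(X')}\le\prod_{r=2}^k\abs{e_r}^{-1/2}\sum_{N\ge\abs{e_1}}N^{-1/2+54\gamma}\sum_{v\in V}\omega^N_v(X).
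\]
\end{prop}

\begin{proof}
The left side vanishes unless $B(X')\le1$, so assume this. For a nonempty $J\subset\{1,\dots,k\}$, write $\partial_J=\prod_{r\in J}\partial_r$ and $M_J=\max_{r\in J}\abs{e_r}$. Functions of scale $N<M_J$ are annihilated by $\partial_J$. For $N\ge M_J$, Lemma~\ref{lem:onescale}(a) and $p_{\alpha,V}\le3$ give, at $X'$,
\begin{equation}\label{eq:dB}
\abs{\partial_JB_N}\le N^{\gamma-\abs J/2}\sum_{\alpha\in\mathcal A_N}\pi_\alpha\,p_{\alpha,V},
\qquad
\abs{\partial_JY_{R,t}}\le N^{\gamma-\abs J/2}\rho .
\end{equation}

We draw two conclusions. The sum in \eqref{eq:dB} is at most $3$. The coordinates of scale $N$ contribute to $\norm{\partial_J\mathbf Y}_*$ at most
\[
N^{1/3+6\gamma}\cdot N^\gamma\cdot N^{\gamma-\abs J/2}\rho=N^{10\gamma-\abs J/2}.
\]
Summing over the dyadic scales $N\ge M_J$, we get for every $J$
\begin{equation}\label{eq:other}
\abs{\partial_JB}+\norm{\partial_J\mathbf Y}_*\le C\abs{e_1}^{10\gamma}\prod_{r\in J}\abs{e_r}^{-1/2}.
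\end{equation}

Now let $1\in J$, so that only scales $N\ge\abs{e_1}$ contribute. At these scales Lemma~\ref{lem:onescale}(b) applies. It shows that $\pi_\alpha(X)/\pi_\alpha(X')=N^{O(1/K_N)}$ lies in $[N^{-\gamma},N^\gamma]$. In particular $B_N(X)\le N^\gamma$. Hence \eqref{eq:dB} gives
\begin{equation}\label{eq:first}
\abs{\partial_JB}+\norm{\partial_J\mathbf Y}_\infty
\le C\prod_{r\in J\setminus\{1\}}\abs{e_r}^{-1/2}\sum_{N\ge\abs{e_1}}N^{-1/2+3\gamma}\sum_{v\in V}\omega^N_v(X).
\end{equation}

By the chain rule, $\partial_1\cdots\partial_kF$ is a sum over partitions of $\{1,\dots,k\}$ in which each block acts on $\mathbf Y$ or on $B$. We use \eqref{eq:first} for the block containing $1$, and \eqref{eq:other} for the remaining blocks, of which there are at most five. Lemma~\ref{lem:smooth} permits this, because $D^r\Phi$ is symmetric and $\norm\cdot_\infty\le\norm\cdot_*$. Since $C\abs{e_1}^{50\gamma}N^{3\gamma}\le N^{54\gamma}$ for $N\ge\abs{e_1}$, the result follows.
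\end{proof}

\section{Replacement and coupling}\label{sec:coupling}

\emph{Goal.} We show that $F$ has almost the same mean for the two arrays, and deduce the coupling. \emph{Obstacle.} The third moments differ, and the weights $\omega^N_v$ are small only on average over $v$. \emph{Mechanism.} Parity in each row removes the third moments, and a mixture of interpolations lets us compare all rows under one law. \emph{Output.} Theorem~\ref{thm:main}.

\subsection{Comparison of expectations}
Let $\widehat X$ and $\widehat W$ be obtained from $X$ and $W$ by replacing each entry $e$ of modulus greater than $\tau_e$ by zero. Call an array \emph{truncated} if each entry $e$ has modulus at most $\tau_e$. Constants may now depend on $\E\abs\xi^4$.

\begin{prop}[Replacement]\label{prop:replace}
For $N_0$ large, uniformly in $N_1$ and in the set $A$,
\[
\abs{\E F(\widehat X)-\E F(\widehat W)}\le N_0^{-1/20}.
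\]
\end{prop}

\begin{proof}
\noindent\textbf{Step 1. One entry.}
Let $\nu^1_e$ and $\nu^0_e$ be the laws of $\widehat X_e$ and $\widehat W_e$. Let $\Delta_e$ denote integration of the entry $e$ against $\nu^1_e-\nu^0_e$. Before truncation, the real and imaginary parts of the two entries have the same joint moments of orders one and two. So the moments of $\nu^1_e-\nu^0_e$ of order $r\in\{1,2\}$ are bounded by
\[
C\tau_e^{r-4}\le C\abs e^{(r-4)/2+3\gamma}.
\]
The absolute moments of orders three and four are bounded by $C$.

Let $e=(i,j)$. Expand $F$ in this entry around $0$, with a remainder of order four. Let $\Theta_e$ be the contribution of the cubic terms to $\Delta_eF$. It is a linear combination, with bounded deterministic coefficients, of third derivatives of $F$ in the entry $e$, taken with that entry set to $0$. Put $b_N=N^{-1/2+57\gamma}$. By Proposition~\ref{prop:deriv},
\begin{equation}\label{eq:oneentry}
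\abs{\Delta_eF-\Theta_e}\le C\sum_{N\ge\abs e}b_N\,\frac{\omega^N_i+\omega^N_{j'}}{\abs e^{3/2}}.
\end{equation}
Next let $f=(i,l)$ with $l\ne j$. Expand $\Theta_e$ in the entry $f$, with a remainder of order three. This uses at most six derivatives of $F$, and gives
\begin{equation}\label{eq:twoentries}
\abs{\Delta_f\Theta_e}\le C\sum_{N\ge\abs e\vee\abs f}b_N\bigl(\omega^N_i+\omega^N_{j'}+\omega^N_{l'}\bigr)\frac{(\abs e\vee\abs f)^{1/2}}{\abs e^{3/2}\abs f^{3/2}}.
\end{equation}
Both inequalities hold at every truncated array, with the weights evaluated at that array. Indeed, all points used in the expansions are its neighbors.

\noindent\textbf{Step 2. One row.}
Fix a row $i$, and fix truncated values for the other rows. For $u\in[0,1]$, give row $i$ the law
\[
P_{i,u}=\bigotimes_j\bigl(u\nu^1_{ij}+(1-u)\nu^0_{ij}\bigr),
\]
and write $\E_u$ for the expectation. Then $\frac{\mathrm d}{\mathrm du}\E_uF=\sum_j\E_u\Delta_{ij}F$.

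Since $F$ is even in row $i$, the function $\Theta_{ij}$ is odd in row $i$. The law $P_{i,0}$ is symmetric, so $\E_0\Theta_{ij}=0$. Therefore
\[
\abs{\E_u\Theta_{ij}}\le\int_0^1\sum_{l\ne j}\E_{u'}\abs{\Delta_{il}\Theta_{ij}}\dd u' .
\]
Put $\overline P_i=\int_0^1P_{i,u}\dd u$. Combining this with \eqref{eq:oneentry} and \eqref{eq:twoentries}, we find, for $\iota\in\{0,1\}$,
\begin{equation}\label{eq:onerow}
\Bigl|\int F\dd(\overline P_i-P_{i,\iota})\Bigr|
\le\int_0^1\Bigl|\frac{\mathrm d}{\mathrm du}\E_uF\Bigr|\dd u
\le\sum_{N\ge i}\int\Omega^N_i\dd\overline P_i,
\end{equation}
where
\[
\Omega^N_i=Cb_N\Bigl(\sum_{j\le N}\frac{\omega^N_i+\omega^N_{j'}}{(i\vee j)^{3/2}}
+\sum_{j,l\le N}\frac{\omega^N_i+\omega^N_{j'}+\omega^N_{l'}}{(i\vee j)(i\vee l)^{3/2}}\Bigr).
\]
We sum over $i$ using the elementary bounds
\[
\sum_j(i\vee j)^{-3/2}\le \frac{3}{\sqrt i},\qquad
\sum_{j\le N}(i\vee j)^{-1}\le1+\log N,\qquad
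\sum_i\frac{i^{-1/2}}{i\vee j}\le \frac4{\sqrt j}.
\]
With \eqref{eq:weights}, they show that at every array
\begin{equation}\label{eq:Omega}
\sum_{i\le N}\Omega^N_i\le Cb_N\,N^{1/3+2\gamma}\log N\le N^{-1/6+60\gamma}\le N^{-1/10}.
\end{equation}

\noindent\textbf{Step 3. All rows.}
To use \eqref{eq:Omega}, we must integrate all the $\Omega_i^N$ against the same law. Fix $\iota\in\{0,1\}$. For $s\in[0,1]$, let the rows be independent with laws
\[
Q_{i,s}=s\overline P_i+(1-s)P_{i,\iota},
\]
and let $\phi_\iota(s)$ be the expectation of $F$. By \eqref{eq:onerow},
\[
\abs{\phi_\iota'(s)}\le\sum_N\sum_{i\le N}\int\Omega^N_i\dd\overline P_i\prod_{i_1\ne i}\mathrm dQ_{i_1,s}.
\]
Since $\overline P_i\le s^{-1}Q_{i,s}$, the inner sum is at most $s^{-1}N^{-1/10}$ by \eqref{eq:Omega}. It is also at most $N$, because each $\Omega^N_i\le1$. Hence
\[
\abs{\phi_\iota(1)-\phi_\iota(0)}\le\sum_N\int_0^1\min\{N,s^{-1}N^{-1/10}\}\dd s
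\le\sum_N\frac{1+2\log N}{N^{1/10}}\le\tfrac12N_0^{-1/20}.
\]
Finally, $\phi_0(1)=\phi_1(1)$, while $\phi_0(0)=\E F(\widehat W)$ and $\phi_1(0)=\E F(\widehat X)$.
\end{proof}

\subsection{From comparison to coupling}

\begin{prop}[Coupling above a fixed scale]\label{prop:couple}
For each large $N_0$ there is a coupling of $X$ and $W$ under which, with probability $1-o(1)$ as $N_0\to\infty$,
\begin{equation}\label{eq:close}
\abs{s_k(X_R)-s_k(W_R)}\le3N^{-1/6-\gamma/2}
\qquad(R\in\mathcal R_N,\ k\le N^{\gamma/8})
\end{equation}
holds for all powers of two $N\ge N_0$.
\end{prop}

\begin{proof}
First fix $N_1$. Every $o(1)$ below is uniform in $N_1$ and $A$. By \eqref{eq:trunc}, we have $X=\widehat X$ and $W=\widehat W$ with probability $1-o(1)$. By the choice of $K_N$, with probability $1-o(1)$ the array $W$ satisfies \eqref{eq:g1}--\eqref{eq:g4} at every scale, and then $B(W)\le\frac12$. Lemma~\ref{lem:smooth} and Proposition~\ref{prop:replace} give, for every closed $A$,
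\begin{align*}
\Prob(\mathbf Y(W)\in A)&\le\E F(W)+o(1)\le\E F(X)+o(1)\\
&\le\Prob\bigl(\dist_\infty(\mathbf Y(X),A)\le\tfrac3{10},\ B(X)\le1\bigr)+o(1).
\end{align*}
Taking for $A$ the whole space shows that $B(X)\le1$ with probability $1-o(1)$. By Strassen's theorem \cite{St65}, the same inequality yields a coupling of the two vectors with
\[
\Prob\bigl(\norm{\mathbf Y(X)-\mathbf Y(W)}_\infty>\tfrac3{10}\bigr)=o(1).
\]
Extend it to the arrays by sampling each from its conditional law given its vector.

Suppose that all these likely events occur. Then every constraint is at most $2$ for both arrays. The constraints of type IV give
\[
\abs{Y_{R,t}(X)-Y_{R,t}(W)}\le\tfrac3{10}+\tfrac2{10}+\tfrac2{10}<1
\]
for all $R\in\mathcal R_N$ and $t\in\mathcal T_N\cap[-T,T]$. Those of type III give hypothesis~(i) of Lemma~\ref{lem:decode}. Truncation gives $s_1\le N^{3/2}$, and so $x_1\le N^{5/3}$. That lemma and \eqref{eq:g4} now prove \eqref{eq:close} for $N_0\le N\le N_1$.

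The event just obtained is closed in the product topology and decreases with $N_1$. The set of couplings of two fixed laws is weakly compact. A subsequential limit as $N_1\to\infty$ therefore has the required property.
\end{proof}

The next lemma removes the small probability of failure. See \cite{Ja23} for the general theory of couplings carried by an equivalence relation.

\begin{lem}[Exhaustion]\label{lem:exhaust}
Let $\sim$ be a Borel equivalence relation on a Polish space, and let $\mu,\nu$ be probability measures on it. Suppose that for every $\varepsilon>0$ some coupling of $\mu$ and $\nu$ gives mass at least $1-\varepsilon$ to $\{x\sim y\}$. Then some coupling gives it mass one.
\end{lem}

\begin{proof}
See Appendix~\ref{app:exhaust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Declare two arrays $X,X'$ equivalent if, for every integer $K$,
\[
\sup_{(m,n)\in\mathcal C_K}n^{1/6+2\delta}\max_{k\le n^\delta}\abs{s_k(X_{m,n})-s_k(X'_{m,n})}<\infty .
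\]
This is a Borel equivalence relation. Since $K_N\to\infty$, all but finitely many points of $\mathcal C_K$ lie in $\mathcal R_N$, where $N$ is the least power of two with $N\ge m\vee n$. Also $\delta\le\gamma/8$ and $2\delta\le\gamma/2$. So the event in Proposition~\ref{prop:couple} implies that $X$ and $W$ are equivalent. By Lemma~\ref{lem:exhaust}, some coupling makes them equivalent almost surely. This proves (a).

(b) For every $M$ we have $\sum_{i,j}\Prob(\abs{\xi}^2>M(i\vee j))=\infty$. A matrix norm dominates every entry, so the second Borel--Cantelli lemma gives $\limsup n^{-1/2}s_1(X_{n,n})=\infty$. On the other hand, $s_1(W_{n,n})=O(\sqrt n)$ almost surely.

(c) We may assume $\kappa_n\le\sqrt n$. Let $\mathcal D=\{(m,n):n/\kappa_n\le m\le n\}$, and let $g(u)$ count the points of $\mathcal D$ with $100mn<u$. For each $K$, the set $\mathcal D$ contains all but finitely many points with $n/K\le m\le n$. Hence $\liminf g(u)/u\ge(\log K)/200$ for every $K$, and so $g(u)/u\to\infty$.

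Choose distinct $u_r\ge4$ with $g(u_r)\ge2^ru_r$, for $r\ge1$. Let $\abs\xi^4$ equal $u_r$ with probability $2^{-r}/u_r$. Put the remaining mass at one value, chosen so that $\E\abs\xi^2=1$, and give $\xi$ an independent uniform sign or phase. Then $\E\abs\xi^4<\infty$ and $\E g(\abs\xi^4)=\infty$. Almost surely, therefore, $\abs{\xi_{mn}}^2>10\sqrt{mn}$ for infinitely many $(m,n)\in\mathcal D$.

The lower-tail inequality for sums of nonnegative variables gives
\[
\Prob\Bigl(\sum_{j<n}\abs{\xi_{mj}}^2\le n-1-\sqrt{mn}\Bigr)\le\exp\Bigl(-\frac m{2\E\abs\xi^4}\Bigr),
\]
which is summable over $\mathcal D$. So infinitely often the last row of $X_{m,n}$ has squared norm at least $n+8\sqrt{mn}\ge(\sqrt n+2\sqrt m)^2$. Rigidity \cite[Theorem~2.10]{BEKYY} holds for $\sqrt n\le m\le n$. It shows that $s_1(W_{m,n})\le\sqrt m+\sqrt n+1$ at all but finitely many points of $\mathcal D$. This proves (c).
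\end{proof}

\section{Gaussian decoupling and the fractional logarithm}\label{sec:lfl}

\emph{Goal.} We compute the almost-sure extremes of the field along a set $\mathcal S$. \emph{Obstacle.} The second-moment method needs joint probabilities on the scale of the product of two small marginals, for corners that need not be nested. \emph{Mechanism.} After slightly more than $N^{2/3}$ new columns, the top singular vector has little weight on any old one, so the old spectrum can be resampled at small cost. \emph{Output.} Theorem~\ref{thm:lfl}.

\subsection{Decoupling}
The next proof drives two initial spectra by the same noise. This idea is familiar from Dyson Brownian motion; see \cite{LaY17,BCEHK}.

\begin{prop}[Decoupling of distant corners]\label{prop:decouple}
Fix $K$ and $0<\epsilon\le\frac1{10}$, and put $L=\lceil N^{2/3+\epsilon}\rceil$. Let $R=(m,n)\in\mathcal R_{N,K}$. On an extension of the probability space there is a variable $\chi'$, with the law of $\chi_R(W)$ and independent of the first $n-L$ columns of $W$, such that
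\[
\abs{\chi_R(W)-\chi'}\le N^{-\epsilon/4}\qquad\text{w.o.p.}
\]
The same holds with the first $m-L$ rows in place of the first $n-L$ columns.
\end{prop}

\begin{proof}
Put $n_0=n-L$ and $R_0=(m,n_0)$. Take a singular value decomposition $W_{R_0}=U\Sigma Q^*$, and set
\[
M=U^*W_R\diag(Q,I_L)=[\,\Sigma,\ \Xi\,].
\]
The $m\times L$ matrix $\Xi$ is standard Gaussian and independent of the first $n_0$ columns of $W$. Let $\Sigma'$ be a copy of $\Sigma$ independent of $W$. Put $M'=[\,\Sigma',\ \Xi\,]$, and define $\chi'$ from $s_1(M')$. It has the stated law and independence.

Let $a_i$ and $a_i'$ be the diagonal entries of $\Sigma\Sigma^*$ and $\Sigma'\Sigma'^*$. Let $v$ be a unit top eigenvector of $MM^*$, with eigenvalue $\lambda$. By the variational principle,
\begin{equation}\label{eq:var}
s_1(M)^2-s_1(M')^2\le\sum_i\abs{a_i-a_i'}\,\abs{v_i}^2 .
\end{equation}
The pair $(M,M')$ is exchangeable, so it suffices to bound this sum. Fix $\zeta=\epsilon/100$ and put $p=\lfloor(m\wedge n_0)/2\rfloor$. All estimates below hold w.o.p.

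\noindent\textbf{Step 1. Indices $i\le p$.}
Let $w=\mu_R+N^{1/3+\epsilon}$. By (L3), we have $0<w-\lambda\le2N^{1/3+\epsilon}$ and $w-a_i\ge\mu_R-\mu_{R_0}$. Let $\Gamma$ be the lower right $L\times L$ block of $(w-M^*M)^{-1}$. It equals the corresponding block of $\mathcal G_R(w)$. By (L2),
\[
\Tr\Gamma\le L(n\mu_R)^{-1/2}+LN^{-4/3},\qquad \norm\Gamma_{\HS}\le CLN^{-4/3}.
\]
Let $\Gamma_i$ be the same block after row $i$ of $M$ has been deleted. Then $0\le\Gamma_i\le\Gamma$, and $\Gamma_i$ is independent of the $i$th row $y_i$ of $\Xi$. Concentration of Gaussian quadratic forms gives
\[
w\,y_i\Gamma_iy_i^*\le w\bigl(\Tr\Gamma+N^\zeta\norm\Gamma_{\HS}\bigr)\le L\bigl(1+\sqrt{m/n}\bigr)+CN^{1/3+\epsilon+\zeta}.
\]
After the deletion, column $i$ of $M$ is zero. The Schur complement formula therefore reads
\[
\bigl[(w-MM^*)^{-1}\bigr]_{ii}=\bigl(w-a_i-w\,y_i\Gamma_iy_i^*\bigr)^{-1}.
\]
A direct computation gives
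\[
\mu_R-\mu_{R_0}-L\bigl(1+\sqrt{m/n}\bigr)=\sqrt{m/n}\,(\sqrt n-\sqrt{n_0})^2\ge cN^{1/3+2\epsilon}.
\]
The diagonal entry is thus at most $CN^{-1/3-2\epsilon}$. It is at least $\abs{v_i}^2/(w-\lambda)$, so $\abs{v_i}^2\le CN^{-\epsilon}$.

By (L3), $\abs{a_i-a_i'}\le2N^{1/3+\zeta}i^{-1/3}$. Use the bound on $\abs{v_i}^2$ for $i\le N^\epsilon$, and $\norm v=1$ for the rest. The indices $i\le p$ then contribute at most $CN^{1/3-\epsilon/3+\zeta}$ to \eqref{eq:var}.

\noindent\textbf{Step 2. Indices $i>p$.}
Here $\lambda-a_i\ge a_1-a_p\ge cN$. The eigenvalue equation is $(\lambda-a_i)v_i=(\Xi\Xi^*v)_i$. The vector $\lambda^{-1/2}\Xi^*v$ consists of the last $L$ coordinates of the top right singular vector of $W_R$. That vector is uniform on the sphere up to a phase, so $\norm{\Xi^*v}^2\le N^\zeta L$. Also $\norm\Xi^2\le\lambda\le CN$. Hence
\[
\sum_{i>p}\abs{v_i}^2\le CN^{\zeta-1}L .
\]
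Each singular value is a $1$-Lipschitz function of the entries. Gaussian concentration gives $\abs{a_i-a_i'}\le N^{1/2+\zeta}$. These indices therefore contribute at most $CN^{1/6+\epsilon+2\zeta}$.

Both contributions are $o(N^{1/3-\epsilon/4})$, and the denominator of $\chi_R$ is of order $N^{1/3}$. The statement for rows follows by transposition.
\end{proof}

\subsection{One-corner tails}

\begin{lem}[Logarithmic tails]\label{lem:tails}
For fixed $K$ and $a>0$, uniformly in $R\in\mathcal R_{N,K}$,
\begin{align*}
\Prob\bigl(\chi_R(W)\ge a(\log N)^{2/3}\bigr)&=N^{-\frac{2\beta}3a^{3/2}+o(1)},\\
\Prob\bigl(\chi_R(W)\le-a(\log N)^{1/3}\bigr)&=N^{-\frac\beta{24}a^3+o(1)}.
\end{align*}
\end{lem}

\begin{proof}
These bounds are contained in \cite[Theorems~1.1, 1.3, 1.4 and~1.5, parts~(ii)]{BBBK1}, except for the upper bound on the right tail when $\beta=1$. For that one we use superposition, as was done for the GOE in \cite{Le09}.

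Let $m\ge n$. Superpose the positive squared singular values of independent real Gaussian matrices of sizes $m\times n$ and $(m+1)\times(n+1)$. By Forrester and Rains \cite{FR01}, the even-numbered points have the law of the positive squared singular values of a complex Gaussian $m\times n$ matrix. If both real maxima are at least $x$, then so is the second point of the union. The larger real matrix has the stochastically larger norm. Hence
\[
\Prob_{\beta=1}(\chi_R\ge u)^2\le\Prob_{\beta=2}(\chi_R\ge u)
\]
for every $u$, which gives the missing bound.
\end{proof}

\subsection{Extremes along a set}

\begin{proof}[Proof of Theorem~\ref{thm:lfl}]
By Theorem~\ref{thm:main}(a) we may take $X=W$. Let $N$ run over powers of two. After enlarging $K$, we have $\mathcal S_N\subset\mathcal R_{N,K}$ for all $N$, and $\log n\sim\log N$ on $\mathcal S_N$. We treat the upper limit first. For $a>0$ put $\kappa=\frac{2\beta}3a^{3/2}$ and $u=a(\log N)^{2/3}$.

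\noindent\textbf{Step 1. The case $\kappa>\fd$.}
Choose $\gamma\le10^{-3}$ with $\fd+11\gamma<\kappa$. The set $\mathcal S_N$ contains an $N^{2/3-5\gamma}$-net with at most $N^{\fd+10\gamma+o(1)}$ points. Apply Proposition~\ref{prop:gauss} and Lemma~\ref{lem:decode} with this $\gamma$. With overwhelming probability, the value of $x_1$ at each point of $\mathcal S_N$ is within $3N^{-\gamma/2}$ of its value at a nearest point of the net. Now
\[
\chi_R=2N^{-1/6}(m^{-1/2}+n^{-1/2})^{-1/3}x_1+O(N^{-2/3}x_1^2),
\]
and $\abs{x_1}\le T$. So the two values of $\chi$ differ by $o(1)$. Lemma~\ref{lem:tails} and a union bound give
\[
\Prob\Bigl(\max_{R\in\mathcal S_N}\chi_R\ge u+1\Bigr)\le N^{-\gamma}
\]
for large $N$. This is summable over powers of two. The upper limit is therefore at most $a$ almost surely.

\noindent\textbf{Step 2. The case $0<\kappa<\fd$.}
Choose $\epsilon\le\frac1{10}$ with $\kappa+3\epsilon<\fd$, and let $L$ be as in Proposition~\ref{prop:decouple}. Let $\mathcal P_N$ be a maximal subset of $\mathcal S_N$ whose points are at supremum distance at least $L$ from each other. Then $\abs{\mathcal P_N}\ge cN^{-2\epsilon}\cov_N(\mathcal S)$. We restrict $N$ to an infinite sequence along which $\abs{\mathcal P_N}\ge N^{\fd-3\epsilon}$.

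Put $\vartheta=N^{-\epsilon/4}$. By Lemma~\ref{lem:tails}, $\Prob(\chi_R\ge u+1)=N^{-\kappa+o(1)}\ge1/N$. So the ratios
\[
\frac{\Prob(\chi_R\ge u+(j-1)\vartheta)}{\Prob(\chi_R\ge u+j\vartheta)},\qquad 1\le j\le1/\vartheta,
\]
have product at most $N$. One of them is at most $N^{2\vartheta}=1+o(1)$. For such a $j$, put $u_R=u+j\vartheta$ and $\mathcal E_R=\{\chi_R\ge u_R\}$.

Take distinct $R,R'\in\mathcal P_N$. One of them, say $R$, has at least $L$ more rows or at least $L$ more columns than the other. The variable $\chi'$ of Proposition~\ref{prop:decouple} is then independent of $\mathcal E_{R'}$. Hence, uniformly in the pair,
\[
\Prob(\mathcal E_R\cap\mathcal E_{R'})\le\Prob(\chi'\ge u_R-\vartheta)\,\Prob(\mathcal E_{R'})+N^{-3}
\le(1+o(1))\,\Prob(\mathcal E_R)\,\Prob(\mathcal E_{R'}).
\]
Moreover $\sum_{R\in\mathcal P_N}\Prob(\mathcal E_R)\to\infty$. By Chebyshev's inequality, some $\mathcal E_R$ occurs with probability tending to one. Almost surely this happens for infinitely many $N$, so the upper limit is at least $a$.

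\noindent\textbf{Step 3. Conclusion.}
Steps~1 and~2 apply without change to $-\chi_R$, with $\kappa=\beta a^3/24$ and $u=a(\log N)^{1/3}$. This proves the theorem when $\fd>0$.

Let $\fd=0$. Step~1 shows that the upper limit is at most $0$ and the lower limit is at least $0$. The variables $\chi_{m,n}$ are tight in a cone, so both normalized quantities tend to $0$ in probability along $\mathcal S$. They therefore tend to $0$ almost surely along a subsequence, and both limits equal $0$.
\end{proof}

\appendix

\section{Recovering singular values from the coordinates}\label{app:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We first consider one list. By \eqref{eq:poisson}, a point of $[t,t+h]$ contributes at least $\frac12$ to $Y_t-Y_{t+h}$. So hypothesis~(i) and the bound $x_1\le N^{5/3}$ exclude all points from $[T,\infty)$. Hypothesis~(i) at $t=T$ then gives
\[
\sum_l\frac1{(T+h-x_l)^2+h^2}\le2 .
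\]
For large $N$ it follows that $x_1\le T-\frac12$ and $\sum_l(T-x_l)^{-2}\le3$. In particular, at most $27T^2$ points lie in $[-2T,T]$.

Let $\abs t\le T$ and $\ell=h^{1/2}$. A point $x$ contributes to $\pi^{-1}(Y_t-Y_T)$ the amount
\[
P(x)=\frac1\pi\int_t^T\frac{h\dd u}{(u-x)^2+h^2}\in[0,1].
\]
If $x<-2T$, then $P(x)\le ChT(T-x)^{-2}$. These points contribute $O(hT)$ in total. If $x\le t-\ell$, then $P(x)\le h/\ell$. If $t+\ell\le x\le T-\frac12$, then $1-P(x)\le h/\ell$. Put $\mathfrak n(u)=\#\{l:x_l\ge u\}$. Since $T^2h/\ell=O(h^{1/4})$,
\[
\mathfrak n(t+\ell)-o(1)\le\pi^{-1}(Y_t-Y_T)\le\mathfrak n(t-\ell)+o(1).
\]

The same holds for the second list, with counting function $\mathfrak n'$. For $t\in\mathcal T_N\cap[-T,T]$, hypothesis~(ii) shows that the two middle terms differ by at most $2/\pi<1$. The counts are integers, so
\[
\mathfrak n(t+\ell)\le\mathfrak n'(t-\ell),\qquad \mathfrak n'(t+\ell)\le\mathfrak n(t-\ell).
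\]
Let $\abs{x_k}\le T/2$. The first inequality, at a grid point $t\in[x_k-\ell-h,x_k-\ell]$, gives $x_k'\ge t-\ell\ge x_k-3\ell$. The second, at a grid point $t\in(x_k+\ell,x_k+\ell+h]$, gives $x'_k<t+\ell\le x_k+3\ell$.
\end{proof}

\section{Couplings carried by an equivalence relation}\label{app:exhaust}

\begin{proof}[Proof of Lemma~\ref{lem:exhaust}]
For finite measures, write $\alpha\approx\alpha'$ if they are the marginals of a measure carried by $\{x\sim y\}$. This relation is reflexive and symmetric, and it is transitive by gluing. It is preserved by countable sums of finite total mass.

\noindent\textbf{Step 1. Cancellation.}
We claim that $\alpha+\sigma\approx\alpha'+\sigma'$ and $\sigma\approx\sigma'$ imply $\alpha\approx\alpha'$. By transitivity we may take $\sigma'=\sigma$. Let $P$ be a Markov kernel that moves each point within its class and satisfies $(\alpha+\sigma)P=\alpha'+\sigma$. Let $f\in[0,1]$ be a density of $\alpha'$ with respect to $\alpha'+\sigma$.

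Run the chain from $\alpha_0=\alpha$, and stop it after each step with probability $f$ at the new position. The running and stopped parts at step $k$ are
\[
\alpha_k=(1-f)\cdot(\alpha_{k-1}P),\qquad \alpha'_k=f\cdot(\alpha_{k-1}P).
\]
By induction, $\alpha_1+\dots+\alpha_k\le\sigma$ and $\alpha'_1+\dots+\alpha'_k\le\alpha'$. The first bound shows that the mass of $\alpha_k$ tends to zero, so the chain stops almost surely. The measures $\alpha$ and $\alpha'$ have equal mass, and therefore $\sum_k\alpha'_k=\alpha'$. The initial and final positions give the required coupling.

\noindent\textbf{Step 2. Iteration.}
Call two measures $\mu,\nu$ of equal mass \emph{nearly matched} if there are $\mu_1\le\mu$ and $\nu_1\le\nu$, with $\mu_1\approx\nu_1$, that leave out arbitrarily little mass. We claim that, for any such $\mu_1$ and $\nu_1$, the remainders $\mu-\mu_1$ and $\nu-\nu_1$ are again nearly matched.

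Given $\varepsilon>0$, choose $\sigma\le\mu$ and $\sigma'\le\nu$ of mass at most $\varepsilon$, with $\mu-\sigma\approx\nu-\sigma'$. Adding $\sigma+\sigma'$ to both sides gives $\mu+\sigma'\approx\nu+\sigma$. By Step~1,
\[
(\mu-\mu_1)+\sigma'\approx(\nu-\nu_1)+\sigma .
\]
Multiply such a coupling by the densities of $\mu-\mu_1$ and $\nu-\nu_1$ with respect to its two marginals. This removes mass at most $2\varepsilon$, and the new marginals are dominated by the two remainders. The claim follows.

The measures in the lemma are nearly matched. We may therefore match at least half of the remaining mass, again and again. The sum of these partial couplings is a coupling of $\mu$ and $\nu$ carried by $\{x\sim y\}$.
\end{proof}

\end{document}
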